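# Koopman Invariance of Wavelet Approximation Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kurdila and Bobade obtain convergence rates for wavelet approximations of a Koopman operator $\mathcal Uf=f\circ w$ from the prior that $\mathcal U$ preserves a linear approximation space $A^{r,2}$. This paper asks which dynamical systems satisfy that prior. We treat the Daubechies wavelets of every order $N\ge2$, on tori of every dimension. Let $s$ be the Sobolev exponent of the wavelet, and let $w$ be any measurable map for which $\mathcal U$ is bounded on $L^2$. When $r\ge\max(s,3/2)$, the prior holds exactly when $w$ permutes the coordinates, multiplies them by powers of two, and adds dyadic rationals. The threshold is sharp: all smooth local diffeomorphisms are admissible when $r<s$, and Thompson's group is admissible when $r<3/2$. We also prove a converse to the Galerkin error estimate for real analytic local diffeomorphisms. Unless a component of $w$ is dyadic affine, the rate of convergence for an individual observable characterizes its Besov smoothness for all $r<N$ with $r\ne s$, and the method saturates on $H^N$.

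## 1. Introduction

Extended Dynamic Mode Decomposition (EDMD) models a system $x_{n+1}=w(x_n)$ by fitting its Koopman operator $\mathcal Uf=f\circ w$ on a finite dimensional space $A_j$ [20]. With unlimited data it produces the Galerkin operator $\mathcal U_j:=\Pi_j\mathcal U\Pi_j$, where $\Pi_j$ is the orthogonal projection onto $A_j$ [16]. Kurdila and Bobade [17] measure the error with the linear approximation spaces $A^{r,q}$ generated by orthonormal wavelets. Their Example 12 gives

$$\|(\mathcal U-\mathcal U_j)f\|\lesssim 2^{-jr}\|f\|_{A^{r,2}}\tag{1.1}$$

provided that $\mathcal U$ is bounded on $A^{r,2}$. Their Examples 8 and 9 introduce the approximation spaces of wavelets warped by $w$, following [14], and leave open how these relate to classical function spaces.

Two numbers govern a wavelet system, its polynomial order $N$ and its Sobolev exponent $s$. For $r<s$ the space $A^{r,q}$ is a Besov space, so every smooth local diffeomorphism preserves it. Smooth functions are approximated at all rates up to $N$, however, and for Daubechies wavelets $s/N\to0.2075\ldots$ [7]. Most attainable rates therefore lie above $s$. This paper studies the prior in that range.

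### 1.1. Types of Invariance Problems

*The case when the whole space is invariant.* Invariance of a space of observables is a standing hypothesis in the error analysis of EDMD. Sobolev spaces are invariant under sufficiently regular maps, which underlies the bounds in [15]. Gaussian and other analytic kernels can force the dynamics to be affine [12, 13], as the Wiener algebra does in the Beurling–Helson theorem [2]. The recent paper [6] characterizes invariance of a reproducing kernel Hilbert space by an inequality between kernels. For $d/2<r<N$, the space $A^{r,2}$ on $\mathbb T^d$ is a reproducing kernel Hilbert space that contains all of $H^r$, and we find that it can nevertheless be rigid.

The related wavelet results known to us concern exact identities under linear changes of variable. They determine the translations that preserve one approximant space [1], and the functions that are refinable for two dilations [18].

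*The case when one observable is approximated quickly.* The projection estimates of [17, 21] pass from smoothness to a rate. The usual converse needs a Bernstein inequality, which fails above $s$. For splines it can be replaced by approximation on sufficiently mixed grids [8, Section 12.2]. The closest modern result is due to Garrigós, Seeger and Ullrich [11]. For the Haar system on the line, they show that above the regularity of the wavelet the Besov space is a proper closed subspace of the approximation space, and that adding shifted Haar functions restores the characterization. We ask whether the dynamics can supply the second grid.

### 1.2. Approach and Philosophy

A function in $A^{r,q}$ with $r>s$ either has Besov smoothness $r$ or carries the roughness of the scaling function. In the second case its Fourier coefficients obey, asymptotically, the aliasing relation of a shift-invariant space [3]. If $f\circ w$ is also well approximated, then a second, warped aliasing relation holds. The two relations must commute. This gives a functional equation for an infinite product, and the complex zeros of the product determine the derivative of $w$.

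We borrow the transfer operator of Eirola [9] and Villemoes [19], the wavefront sets of semiclassical analysis [22], and an argument about vanishing mean oscillation from [4].

## 2. Overview of Primary Results

A component $w_\ell$ of a map $w:\mathbb T^d\to\mathbb T^d$ is called *dyadic* if

$$w_\ell(x)=2^kx_i+\beta$$

for some coordinate $i$, some integer $k\ge0$ and some dyadic rational $\beta$. The map is *dyadic affine* if all its components are dyadic and they involve distinct coordinates. We put $r_N:=\max(s,3/2)$.

**The case when $w$ is measurable.** Theorems 5.1 and 5.2 show that the dyadic affine maps are the only ones that preserve $A^{r,2}$ if and only if $r\ge r_N$. The only assumption on $w$ is that $\mathcal U$ is bounded on $L^2$. When $r>r_N$, the estimate (1.1) itself fails for every other map. For $N=2,3$ there is an intermediate range $s<r<3/2$. There the derivative of $w$ is still rigid, but piecewise affine maps are admissible.

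**The case when $w$ is analytic.** Let $w$ be an analytic local diffeomorphism, and let $s<r<N$. Theorem 6.1 shows that the equivalence

$$\{2^{jr}\|(\mathcal U-\mathcal U_j)f\|\}_j\in\ell^q\iff f\in B^r_{2,q}$$

holds for all $f\in L^2$ exactly when $w$ has no dyadic component. For these maps, the plain and warped approximation spaces intersect in the Besov space. Theorem 6.3 shows that the dictionary functions themselves are typically propagated with error of exact order $2^{-js}$.

We do not classify all admissible maps in the intermediate range, and Theorem 6.1 does not cover $r=s$.

### 2.1. Notation and Basic Definitions

Functions on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ are complex valued, $\|\cdot\|$ is the $L^2$ norm, and $\mathrm i=\sqrt{-1}$. Throughout the paper $h:=2^{-j}$. The multiplier $\vartheta(hD)$ multiplies the Fourier coefficient $\hat f(n)$ by $\vartheta(2\pi hn)$.

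Fix $N\ge2$, and let $\phi$ be the extremal phase Daubechies scaling function of order $N$. We use the following facts from [7, Chapters 6 and 7]. The function $\phi$ is continuous and supported in $[0,2N-1]$. When $N\ge3$ it belongs to $C^{1+\alpha}$ for some $\alpha>0$. Its integer translates are orthonormal and reproduce polynomials of degree less than $N$. Moreover

$$\hat\phi(\xi):=\int\phi(x)e^{-\mathrm ix\xi}dx=\Big(\frac{1-e^{-\mathrm i\xi}}{\mathrm i\xi}\Big)^N\Phi(\xi),\qquad \Phi(\xi):=\prod_{n\ge1}L(2^{-n}\xi).$$

Here $L$ is a polynomial of degree $N-1$ in $e^{-\mathrm i\xi}$ with $L(0)=1$. All zeros of $L$ lie strictly on one side of the real axis, and for real $\xi$

$$|L(\xi)|^2=\sum_{k<N}\binom{N-1+k}{k}\sin^{2k}(\xi/2)\ge1.$$

The approximant space $A_j$ is spanned by the periodized orthonormal tensor products $\phi_{j,k}$, $k\in(\mathbb Z/2^j\mathbb Z)^d$. For $r>0$ and $1\le q\le\infty$ we set

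$$E_j(f):=\|f-\Pi_jf\|,\qquad \|f\|_{A^{r,q}}:=\|f\|+\|\{2^{jr}E_j(f)\}_{j\ge0}\|_{\ell^q}.$$

Replacing $\Pi_j$ by Fourier truncation at $|n|<2^j$ defines the Besov space $B^{r,q}:=B^r_{2,q}$, and $H^r=B^{r,2}$. The Jackson inequality $E_j(f)\lesssim h^N\|f\|_{H^N}$ gives $B^{r,q}\subset A^{r,q}$ for $r<N$. The univariate projection acting on the variable $x_i$ is written $\Pi_j^i$. It satisfies $\|f-\Pi_j^if\|\le E_j(f)$.

Two elementary observations are used repeatedly. First, let $f\in B^{s,\infty}$ with $0<s<N$, and let $h\le\lambda\le1$. Cutting the Fourier series at $|n|=\lambda/h$ gives

$$f=f_1+f_2,\qquad h^N\|f_1\|_{H^N}\lesssim\lambda^{N-s}h^s,\qquad\|f_2\|\lesssim\lambda^{-s}h^s.\tag{2.1}$$

Call a sequence of linear operators $Q_j$ *negligible* if $\|Q_ju\|\lesssim h\|u\|$ and $\|Q_ju\|\lesssim h^N\|u\|_{H^N}$. For such a sequence, the choice $\lambda=h^{1/N}$ gives

$$\|Q_jf\|\lesssim h^{s+1-s/N}=o(h^s)\qquad\text{for }f\in B^{s,\infty}.\tag{2.2}$$

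Second, suppose that $\mathcal U$ is bounded on $L^2$. If it preserves $A^{r,q}$, then the closed graph theorem and the bound $\|v\|_{A^{r,q}}\lesssim2^{jr}\|v\|$ on $A_j$ give

$$\|\{2^{nr}E_{j+n}(\mathcal Uv)\}_{n\ge0}\|_{\ell^q}\lesssim\|v\|\qquad\text{for }v\in A_j,\ j\ge0.\tag{2.3}$$

Conversely, (2.3) makes $\mathcal U$ bounded on every $A^{r',q'}$ with $r'<r$. Indeed, expanding $f$ by levels gives $E_j(\mathcal Uf)\lesssim2^{-jr}\|f\|+\sum_{m\le j}2^{(m-j)r}E_m(f)$, and Young's inequality for sequences applies.

## 3. The Spaces $A^{r,q}$ above the Sobolev Exponent

### 3.1. Seminorms that Detect Roughness

On $\mathbb R/2\pi\mathbb Z$ define the transfer operator

$$(\mathcal Tu)(\xi):=4^{-N}\sum_{2\eta=\xi}|L(\eta)|^2u(\eta).$$

If $u\ge0$ is continuous and not identically zero, then $\mathcal T^mu>0$ for large $m$, because iterated preimages become dense. The operator preserves the nonnegative trigonometric polynomials of degree less than $N$. Brouwer's theorem gives an eigenfunction $p$ among them, and it is strictly positive. We write

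$$\mathcal Tp=4^{-s}p.$$

This $s$ is the Sobolev exponent $\sup\{r:\phi\in H^r\}$ [9, 19]. For $N=2$ we have $p=1$ and $s=1$. For $N=3,4$ the values are about $1.415$ and $1.776$. In all cases $1\le s\le N-\frac12$, where the upper bound follows from $|L|\ge1$.

Fix a coordinate $i$. Regard $f$ as a function of $x_i$ with values in $L^2(\mathbb T^{d-1})$, and in this section take Fourier coefficients in $x_i$ only. Let $\Delta_jf$ be the $N$th backward difference of the $2^j$-periodic sequence $k\mapsto\int f\,\phi_{j,k}(x_i)\,dx_i$. For a $2^j$-periodic sequence $z$ and a weight $u\ge0$, put

$$\hat z(n):=h^{1/2}\sum_{k\bmod2^j}z_ke^{-2\pi\mathrm ihnk},\qquad\|z\|_u^2:=\sum_{n\bmod2^j}u(2\pi hn)\|\hat z(n)\|^2.$$

Then $\|z\|_p$ is equivalent to the $\ell^2$ norm $\|z\|$, uniformly in $j$. The formula for $\hat\phi$ gives

$$\widehat{\Delta_jf}(n)=a(2\pi hn)\,\widehat{\Pi^i_jf}(n),\qquad a(\xi):=\frac{(\mathrm i\xi)^N}{\Phi(\xi)}.\tag{3.1}$$

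The function $a$ is smooth on $\mathbb R$, vanishes only at zero, and satisfies $a(\xi/2)=2^{-N}L(\xi/2)a(\xi)$.

Define the subdivision operator $S$, from level $j$ to level $j+1$, by $\widehat{Sz}(n):=2^{-N}L(\pi hn)\hat z(n)$. It inserts zeros and convolves with a filter of length $N$. By (3.1) we have $\Delta_{j+1}\Pi^i_jf=S\Delta_jf$. Hence

$$\|\Delta_{j+1}f-S\Delta_jf\|\le2^NE_j(f),\qquad\|Sz\|_u=\|z\|_{\mathcal Tu}.\tag{3.2}$$

In particular $2^sS$ is an isometry for $\|\cdot\|_p$. The next theorem collects the consequences that we need. Part (c) is a Daubechies counterpart of [11, Theorem 1.6].

**Theorem 3.1.**

(a) *If $r<s$, then $A^{r,q}=B^{r,q}$. Also $A^{s,1}\subset B^{s,\infty}$, continuously.*

(b) *The limit $\sigma_i(f):=\lim_j2^{js}\|\Delta_jf\|_p$ exists and is a continuous seminorm on $A^{s,1}$. If $f\in A_m$ depends on $x_i$, then $\sigma_i(f)>0$.*

(c) *If $f\in A^{s,1}$ and $\sigma_i(f)=0$, then*

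$$\|\Delta_jf\|\lesssim\sum_{m\ge j}2^{(m-j)s}E_m(f).\tag{3.3}$$

*If $f\in A^{r,q}$ with $r>s$, and every $\sigma_i(f)$ vanishes, then $\|f\|_{B^{r,q}}\lesssim\|f\|_{A^{r,q}}$.*

(d) *For every nonempty open interval $I$ there is $c_I>0$ such that $\liminf_j2^{js}\|1_I(hD_i)f\|\ge c_I\sigma_i(f)$ for $f\in A^{s,1}$.*

*Proof.* The numbers $y_j:=2^{js}\|\Delta_jf\|_p$ satisfy $y_0=0$ and, by (3.2),

$$|y_{j+1}-y_j|\lesssim2^{js}E_j(f).$$

Since $|a|$ is bounded below on $\pi\le|\xi|\le2\pi$, Equation (3.1) gives

$$\Big(\sum_{2^{j-1}\le|n|\le2^j}\|\hat f(n)\|^2\Big)^{1/2}\lesssim\|\Delta_jf\|+E_j(f).\tag{3.4}$$

Summing the increments of $y_j$ from zero shows that $\|\Delta_jf\|\lesssim\sum_{m<j}2^{(m-j)s}E_m(f)$. Together with (3.4) in every coordinate and Young's inequality, this proves (a).

For $f\in A^{s,1}$ the increments are summable, which proves the first assertion of (b). If $f\in A_m$, then $y_j$ is constant for $j\ge m$. A periodic sequence with vanishing $N$th difference is constant, and the second assertion follows.

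Summing the increments from infinity gives (3.3). Then (3.4) and Young's inequality complete the proof of (c).

For (d), we may assume $|I|<2\pi$. Choose a nonzero continuous periodic function $u$ with $0\le u\le1_{I+2\pi\mathbb Z}$, and choose $m$ with $\mathcal T^mu\gtrsim p$. By (3.1) and (3.2),

$$\|1_I(hD_i)f\|+E_j(f)\gtrsim\|\Delta_jf\|_u=\|\Delta_{j-m}f\|_{\mathcal T^mu}+o(h^s).$$

Multiply by $2^{js}$ and let $j\to\infty$. ∎

### 3.2. Localization of Roughness

Let $\chi\in C^\infty(\mathbb T^d)$. The commutators $[\Pi_j,\chi]$ are negligible. The $L^2$ bound holds because the kernel of $\Pi_j$ is $O(h^{-d})$ and is supported where $|x-y|\lesssim h$. The $H^N$ bound follows from the Jackson inequality. Therefore

$$E_j(\chi f)\le\|\chi\|_\infty E_j(f)+O(h^{s+1-s/N})\qquad\text{for }f\in B^{s,\infty}.\tag{3.5}$$

In particular, multiplication by $\chi$ preserves $A^{s,1}$.

Let $\chi\Delta_jf$ denote the sequence $\Delta_jf$ with its $k$th entry multiplied by $\chi|_{x_i=hk}$. The operators $f\mapsto\Delta_j(\chi f)-\chi\Delta_jf$ are also negligible, by locality and the bound $\|\Delta_jf\|\le h^N\|\partial_i^Nf\|$. Thus for $g\in A^{s,1}$,

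$$\sigma_i(\chi g)\lesssim\limsup_j2^{js}\|\chi\Delta_jg\|\lesssim\|\chi\|_\infty\sigma_i(g),\tag{3.6}$$

with constants independent of $\chi$. We define the closed set

$$K_i(g):=\{x:\ \sigma_i(\chi g)>0\text{ for every }\chi\in C^\infty\text{ with }\chi(x)\ne0\}.$$

By (3.6) and a partition of unity, $\sigma_i(\chi g)=0$ whenever $\chi$ vanishes near $K_i(g)$. In particular, $K_i(g)$ is empty if and only if $\sigma_i(g)=0$.

The roughness of a Haar function is concentrated at its jumps. For $N\ge2$ no such concentration is possible.

**Theorem 3.2.** *Let $g\in A^{s,1}$. If $K_i(g)$ lies in the zero set $Z$ of a real analytic function on $\mathbb T^d$ that is not identically zero, then $\sigma_i(g)=0$.*

*Proof.* Put $(\mathcal T_1u)(\xi):=2^{-N}\sum_{2\eta=\xi}|L(\eta)|u(\eta)$ and $\gamma:=2^{1/2-s}$. The Cauchy–Schwarz inequality gives $\mathcal T_1\sqrt p\le\gamma\sqrt p$.

If equality held everywhere, then $|L|^2p$ would have period $\pi$, and so $p(2\eta)=c|L(\eta)|^2p(\eta)$ for a constant $c$. Setting $\eta=0$ gives $c=1$. Integration then gives $\int(|L|^2-1)p=0$, which is false for $N\ge2$.

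So $\gamma\sqrt p-\mathcal T_1\sqrt p$ is nonnegative and nonzero, and some iterate of $\mathcal T_1$ makes it strictly positive. It follows that $\mathcal T_1^n\sqrt p<\gamma^n\sqrt p$ everywhere for some $n$. Hence $\|\mathcal T_1^j1\|_\infty=o(\gamma^j)$. For a univariate function $v\in A_m$ we obtain

$$\max_k|(\Delta_jv)_k|\le h^{1/2}\sum_{n\bmod2^j}|\widehat{\Delta_jv}(n)|\lesssim h^{1/2}\|\mathcal T_1^{j-m}1\|_\infty=o(h^s).$$

Let $I$ be an arc of length $2^{-j_0}$, with $j_0\ge m$. The entries of $\Delta_jv=S^{j-j_0}\Delta_{j_0}v$ with $hk\in I$ depend on a bounded number of entries of $\Delta_{j_0}v$. Since $\|S^n\|\lesssim2^{-ns}$, we get

$$\limsup_j4^{js}\sum_{hk\in I}|(\Delta_jv)_k|^2\lesssim4^{j_0s}\max_k|(\Delta_{j_0}v)_k|^2\longrightarrow0\quad\text{as }j_0\to\infty.\tag{3.7}$$

The set $Z$ has measure zero, so by analyticity it meets almost every line parallel to $e_i$ in a finite set. Choose smooth functions $0\le\chi_\delta\le1$ that equal one near $Z$ and are supported within distance $\delta$ of $Z$. On almost every line their supports shrink to a finite set.

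Apply the first inequality in (3.6) to a tensor product $\phi_{m,k}$. The reverse Fatou lemma in the remaining variables, (3.7), and dominated convergence show that $\sigma_i(\chi_\delta\phi_{m,k})\to0$ as $\delta\to0$. Finally,

$$\sigma_i(g)=\sigma_i(\chi_\delta g)\le\sigma_i(\chi_\delta\Pi_mg)+C\sigma_i(g-\Pi_mg).$$

Let $\delta\to0$ and then $m\to\infty$, using that $\Pi_mg\to g$ in $A^{s,1}$. ∎

## 4. Plain and Warped Wavelets

### 4.1. The Frequencies that Carry Roughness

A *symbol* is a function $b\in C_c^\infty(\mathbb T^d\times(\mathbb R^d\setminus\{0\}))$. It defines the operators

$$\operatorname{Op}(b)f(x):=\sum_{n\in\mathbb Z^d}b(x,2\pi hn)\hat f(n)e^{2\pi\mathrm in\cdot x}=h^{-d}\int_{\mathbb R^d}\check b\Big(x,\frac{x-y}h\Big)f(y)\,dy,$$

where $\check b$ is the inverse Fourier transform in the second variable. These operators are uniformly bounded on $L^2$. They annihilate the frequencies $|n|<c/h$, so their norms from $H^N$ to $L^2$ are $O(h^N)$.

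Fix an infinite set $J$ of levels. Write $u_j\simeq v_j$ if $\|u_j-v_j\|=o(h^s)$ along $J$. A point $(x,\eta)$ with $\eta\ne0$ lies outside the *wavefront set* $\operatorname{WF}(f)$ if $\operatorname{Op}(b)f\simeq0$ for all symbols supported in some neighborhood of it. Dividing symbols by a smooth function $c$ proves the following rule.

> **Division rule.** If $\operatorname{Op}(cb)f\simeq0$ for all symbols $b$ supported near a point of $\operatorname{WF}(f)$, then $c$ vanishes at that point.

**Theorem 4.1.** *Let $g\in A^{s,1}$, and let $J$ be arbitrary. If $(x,\eta)\in\operatorname{WF}(g)$, then $\eta$ lies on a coordinate axis. If $x\in K_i(g)$, then $(x,\xi e_i)\in\operatorname{WF}(g)$ for every real $\xi\ne0$.*

*Proof.* For $i\ne\ell$ and $\delta>0$ we claim that

$$\|1_{\{|\eta_i|\ge\delta,\ |\eta_\ell|\ge\delta\}}(hD)g\|=o(h^s).\tag{4.1}$$

For $g\in A_m$ the left side is $O(h^{2s})$, since $g$ is a finite sum of tensor products of functions in $B^{s,\infty}(\mathbb T)$. The general case follows because $\Pi_mg\to g$ in $A^{s,1}$, and hence in $B^{s,\infty}$. This proves the first assertion.

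Suppose that $(x,\xi e_i)\notin\operatorname{WF}(g)$. Then $\chi\,\vartheta(hD)g\simeq0$ for smooth cutoffs with $\chi(x)=1$ and $\vartheta=1$ near $\xi e_i$. The kernel formula shows that the commutators $[\vartheta(hD),\chi]$ are negligible, so $\vartheta(hD)(\chi g)\simeq0$. By (4.1) applied to $\chi g$, we get $1_I(hD_i)(\chi g)\simeq0$ for a small interval $I$ about $\xi$. Theorem 3.1(d) gives $\sigma_i(\chi g)=0$, so $x\notin K_i(g)$. ∎

### 4.2. Compatibility of Two Grids

The next theorem is the basis of both primary results.

**Theorem 4.2.** *Let $w$ be a $C^\infty$ diffeomorphism from a neighborhood of $x_0\in\mathbb T^d$ onto an open subset of $\mathbb T^d$. Let $f\in B^{s,\infty}$ and $g\in A^{s,1}$ satisfy $g=f\circ w$ near $x_0$, and suppose that $x_0\in K_i(g)$.*

(a) *If $\liminf_j2^{js}E_j(f)=0$, then $\nabla w_\ell(x_0)=2^ke_i$ for some $\ell$ and some $k\in\mathbb Z$.*

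(b) *If $E_j(f)=o(h^s)$, and $w_\ell(x)=2^kx_i+\beta$ near $x_0$ with an integer $k\ge0$, then $\beta$ is a dyadic rational.*

*Proof.* Choose $J$ along which $E_j(f)=o(h^s)$, and choose a small ball $O$ about $x_0$. Multiply $f$ by a cutoff $\chi\in C_c^\infty(w(O))$ that equals one near $w(x_0)$, and multiply $g$ by $1_O\cdot\chi\circ w$. By (3.5) the hypotheses persist. We may therefore assume that $g=f\circ w$ on $O$, and that $g$ and $f$ have compact supports in $O$ and $w(O)$.

*Step 1: change of variables.* For a symbol $b$ supported over $O$, define $b^w(w(x),\zeta):=b(x,Dw(x)^T\zeta)$. We claim that

$$\operatorname{Op}(b)g\simeq(\operatorname{Op}(b^w)f)\circ w\quad\text{on }O.\tag{4.2}$$

As an operator acting on $g$, the right side has the kernel

$$h^{-d}\,\check b\Big(x,\frac{Dw(x)^{-1}(w(x)-w(y))}h\Big)\frac{|\det Dw(y)|}{|\det Dw(x)|},$$

apart from periodic copies that are $O(h^n)$ for every $n$. If $O$ is small, Taylor's formula shows that this kernel differs from that of the left side by $O(h^{1-d}(1+|x-y|/h)^{-d-1})$. Compose the difference of the two operators with a cutoff in $O$ that equals one on the support of $g$. The result is negligible, by Schur's test and the $H^N$ bound for each operator. So (2.2) proves (4.2).

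In particular, $(w(x_0),\zeta)\in\operatorname{WF}(f)$ if and only if $(x_0,Dw(x_0)^T\zeta)\in\operatorname{WF}(g)$.

*Step 2: aliasing.* For $v\in A_j$, Equation (3.1) says that $a(2\pi hn_i)\hat v(n)$ has period $2^j$ in $n_i$. Put

$$R(\xi):=\frac{a(\xi)}{a(\xi+2\pi)},\qquad(X_ib)(x,\eta):=R(\eta_i)\,b(x,\eta+2\pi e_i).$$

Let $b$ be supported where $|\eta_i|>2\pi$. Shifting the summation index gives the exact identity $\operatorname{Op}(b)v=e^{2\pi\mathrm ix_i/h}\operatorname{Op}(X_ib)v$. Since $g\simeq\Pi_jg$, it follows that

$$\operatorname{Op}(b)g\simeq e^{2\pi\mathrm ix_i/h}\operatorname{Op}(X_ib)g.\tag{4.3}$$

The same relation holds for $f$, in every coordinate. Consequently, if $(y,\zeta)\in\operatorname{WF}(f)$ and $\zeta_\ell>0$, then $(y,\zeta+2\pi e_\ell)\in\operatorname{WF}(f)$.

*Step 3: the direction of the gradient.* By Theorem 4.1 and Step 1, the fiber of $\operatorname{WF}(f)$ over $w(x_0)$ lies in $d$ lines through the origin, and it contains $\zeta:=\pm Dw(x_0)^{-T}e_i$. Choose the sign and $\ell$ so that $\zeta_\ell>0$. The fiber then contains $\zeta+2\pi ne_\ell$ for all $n\ge0$. These points lie on infinitely many lines through the origin unless $\zeta$ is a multiple of $e_\ell$. Therefore $\nabla w_\ell(x_0)=te_i$ for some real $t\ne0$.

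*Step 4: the size of the gradient.* Use (4.2) to transport the aliasing relation for $f$ in the coordinate $\ell$. This gives

$$\operatorname{Op}(b)g\simeq e^{2\pi\mathrm iw_\ell(x)/h}\operatorname{Op}(Yb)g,\tag{4.4}$$

where

$$(Yb)(x,\eta):=R\big((Dw(x)^{-T}\eta)_\ell\big)\,b(x,\eta+2\pi\nabla w_\ell(x)).$$

We use only symbols supported near points $(x_0,\xi e_i)$ with $\xi$ large, so the support conditions of Step 2 hold at each application.

Apply (4.3) and (4.4) in both orders. The two exponential factors commute and have modulus one, so

$$\operatorname{Op}(X_iYb-YX_ib)g\simeq0.$$

Both $X_iYb$ and $YX_ib$ are smooth multiples of $b(x,\eta+2\pi e_i+2\pi\nabla w_\ell(x))$, and the latter can be any symbol supported near $(x_0,\xi e_i)$. This point lies in $\operatorname{WF}(g)$ by Theorem 4.1. The division rule gives

$$R(\xi)\,R\Big(\frac{\xi+2\pi}t\Big)=R\Big(\frac\xi t\Big)R(\xi+2\pi t)$$

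for all large real $\xi$. In terms of $G(\xi):=\Phi(\xi/t)/\Phi(\xi)$, this reads

$$G(\xi)\,G(\xi+2\pi+2\pi t)=G(\xi+2\pi)\,G(\xi+2\pi t).\tag{4.5}$$

By analytic continuation, (4.5) is an identity of meromorphic functions on $\mathbb C$. Proposition A.1 shows that $t$ is an integer power of two. This proves (a).

*Step 5: the translation.* In case (b), put $t=2^k$. Let $\lambda$ be any limit point of $e^{2\pi\mathrm i2^j\beta}$, and choose $J$ along which this limit is attained. Applying (4.3) $t$ times and comparing with (4.4) gives $\operatorname{Op}(X_i^tb-\lambda Yb)g\simeq0$. The division rule at $(x_0,\xi e_i)$ now yields $G(\xi)=\lambda G(\xi+2\pi t)$.

But $G(\xi)=\prod_{n=1}^kL(2^{-n}\xi)^{-1}$ has period $2\pi t$, so $\lambda=1$. Hence $\operatorname{dist}(2^j\beta,\mathbb Z)\to0$. This distance doubles at each step while it is below $1/4$, so it is eventually zero. ∎

## 5. Koopman Operators that Preserve $A^{r,q}$

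**Theorem 5.1.** *Suppose that $r>r_N$ and $1\le q\le\infty$, or that $r=r_N$ and $1\le q\le2$. Let $w:\mathbb T^d\to\mathbb T^d$ be a measurable map whose Koopman operator is bounded on $L^2$. Then $\mathcal UA^{r,q}\subset A^{r,q}$ if and only if $w$ agrees almost everywhere with a dyadic affine map.*

*Proof.* A dyadic affine map satisfies $\mathcal UA_j\subset A_{j+c}$ for a fixed $c$, so it preserves every $A^{r,q}$. For the converse, the observation following (2.3) lets us assume that $r<N$. Write $u:=e^{2\pi\mathrm iw_\ell}$ for a component $w_\ell$. Then $u\in A^{r,q}$, since $u$ is the image of a smooth function.

*Step 1: $u\in H^1$.* Fix $1<r'<r$. The operator $\mathcal U$ is bounded on $A^{r',\infty}$, and $u^n=\mathcal Ue^{2\pi\mathrm inx_\ell}$. Hence $E_j(u^n)\lesssim(nh)^{r'}$ for $n\ge1$.

Since $|u^n|=1$ and $\phi$ is uniformly continuous, there is a $c>0$, independent of $j$ and $n$, such that $\Pi_ju^n$ varies by at most $1/2$ over distances at most $ch$. Given a small $y\ne0$, choose $j$ with $ch/2<|y|\le ch$. Chebyshev's inequality gives

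$$\big|\{x:\ |u^n(x+y)-u^n(x)|\ge1\}\big|\lesssim(n|y|)^{2r'}.$$

If the distance on $\mathbb T$ between $w_\ell(x+y)$ and $w_\ell(x)$ lies in $(2^{-m-2},2^{-m-1}]$, then $x$ belongs to this set with $n=2^m$. Therefore

$$\|u(\cdot+y)-u\|^2\lesssim\sum_{m\ge0}4^{-m}\min\{1,(2^m|y|)^{2r'}\}\lesssim|y|^2,$$

and $u\in H^1$. We define $\nabla w_\ell:=\bar u\nabla u/(2\pi\mathrm i)$, which is real. Sobolev functions are approximately differentiable almost everywhere, with approximate derivative equal to the weak derivative [10, Section 6.1]. The same is thus true of $w$.

*Step 2: the values of $Dw$.* Let $x_0$ be a point of approximate differentiability, and put $M:=Dw(x_0)$. Lift $w$ to take values nearest to a fixed lift of $w(x_0)$. Choose $k_j,m_j\in\mathbb Z^d$ so that $2^jx_0-k_j$ and $2^jw(x_0)-m_j$ are bounded. Along a subsequence,

$$2^jw(h(k_j+z))-m_j\longrightarrow Mz+\beta$$

locally in measure in $z\in\mathbb R^d$, for some $\beta\in\mathbb R^d$.

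Let $\boldsymbol\phi$ be the tensor product scaling function. Its integer translates sum to one, so after adding a fixed vector to $m_j$ we have $\boldsymbol\phi(\beta)\ne0$. The uniformly bounded functions

$$F_j(z):=h^{d/2}(\mathcal U\phi_{j,m_j})(h(k_j+z))$$

converge in $L^2_{\rm loc}$ to $F(z):=\boldsymbol\phi(Mz+\beta)$. Since $\mathcal U$ is bounded on $L^2$, Fatou's lemma gives $F\in L^2(\mathbb R^d)$. The function $F$ is continuous, nonzero, and invariant under translation along $\ker M$. Thus $M$ is invertible, and $F$ has compact support.

Each wavelet coefficient of $F$ at level $n\ge0$ is a limit of coefficients of $\mathcal U\phi_{j,m_j}$ at level $j+n$. By (2.3) and Fatou's lemma, the approximation errors of $F$ on $\mathbb R^d$ satisfy $\{2^{nr}E_n(F)\}\in\ell^q$. In particular $E_n(F)=o(2^{-ns})$.

For large $m$, let $g$ and $f$ be the periodizations of $\boldsymbol\phi(2^m\cdot)$ and $F(2^m\cdot)$. Near the support of $g$ we have $g(y)=f(M^{-1}(y-2^{-m}\beta))$. Here $g\in A_m$, while $f\in B^{s,\infty}$ and $E_j(f)=o(h^s)$. Every $K_\ell(g)$ is nonempty by Theorem 3.1(b). Theorem 4.2(a) shows that for each $\ell$, some row of $M^{-1}$ is a power of two times $e_\ell$. Hence

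$$\text{for almost every }x,\ Dw(x)\text{ is invertible and each of its rows has the form }2^ke_i,\ k\in\mathbb Z.\tag{5.1}$$

*Step 3: $Dw$ is constant.* We have $u\in A^{3/2,2}$. We claim that $\partial_iu$ has vanishing mean oscillation (VMO) on almost every line parallel to $e_i$.

Suppose first that $N=2$, so that $s=1$. Since $u\in H^1$, Theorem 3.1(d) with $I=(1,2)$ shows that every $\sigma_i(u)$ vanishes. Theorem 3.1(c) gives $u\in H^{3/2}$. On almost every line, $\partial_iu$ then belongs to $H^{1/2}(\mathbb T)\subset\mathrm{VMO}$ [4].

Suppose next that $N\ge3$. By Fubini's theorem, on almost every line $u=\sum_jv_j$ with univariate $v_j\in A_j$ and $\epsilon_j:=2^{3j/2}\|v_j\|\to0$. The mean oscillation of $v_j'$ on an arc of length comparable to $2^{-m}$ is at most

$$C\epsilon_j\min\{2^{(j-m)\alpha},2^{(m-j)/2}\}.$$

The first bound uses the Hölder continuity of $\phi'$, and the second uses $\|v_j'\|\lesssim2^j\|v_j\|$. The sum over $j$ tends to zero as $m\to\infty$. This proves the claim.

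By (5.1), the function $\partial_iw_\ell=|\partial_iu|/(2\pi)$ takes values in $\{0\}\cup2^{\mathbb Z}$. The indicator of $\{\partial_iw_\ell\ge2^k\}$ is therefore a Lipschitz function of $\partial_iu$, and it is in VMO on almost every line. An indicator in VMO is constant, because its averages over short arcs vary continuously and stay uniformly close to $\{0,1\}$. So $\partial_iw_\ell$ is constant along almost every line parallel to $e_i$. It follows that the field $\nabla w_\ell$ is divergence free.

The field is also curl free. Indeed, for $u\in H^1$ we have

$$\partial_m(\bar u\partial_iu)-\partial_i(\bar u\partial_mu)=\partial_m\bar u\,\partial_iu-\partial_i\bar u\,\partial_mu$$

in the sense of distributions. The right side vanishes because $\nabla u=2\pi\mathrm iu\nabla w_\ell$ with $\nabla w_\ell$ real. A field on the torus with zero divergence and zero curl is constant. Thus $w_\ell(x)=2^kx_i+\beta_\ell$ almost everywhere, with distinct $i$ for distinct $\ell$. Periodicity of $u$ forces $k\ge0$.

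*Step 4: the translations.* Take a nonconstant univariate $v\in A_m$. The function $f(x):=v(2^kx_i+\beta_\ell)$ is the image of $v(x_\ell)$ under $\mathcal U$, so $E_j(f)=o(h^s)$. Its translate $g(x):=v(2^kx_i)$ lies in $A_{m+k}$, and $K_i(g)\ne\emptyset$. Theorem 4.2(b), applied to this translation, shows that $\beta_\ell$ is dyadic. ∎

Estimate (1.1) implies (2.3) with $q=\infty$, because $\mathcal U_j$ takes values in $A_j$. For $r>r_N$, the estimate therefore holds on all of $A^{r,2}$ only for dyadic affine maps. Steps 1 and 2 remain valid for every $r>s$, so (5.1) is also necessary in the intermediate range.

We now show that the threshold cannot be lowered. *Thompson's group* $T$ consists of the orientation preserving, piecewise affine homeomorphisms of the circle that have finitely many break points, all of them dyadic, have slopes in $2^{\mathbb Z}$, and preserve the dyadic rationals [5].

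**Theorem 5.2.** *Let $1\le q\le\infty$. If $r<s$, then every $C^\infty$ local diffeomorphism of $\mathbb T^d$ preserves $A^{r,q}$. If $r<3/2$, then so does every map $(\tau(x_1),x_2,\dots,x_d)$ with $\tau\in T$.*

*Proof.* The first assertion follows from Theorem 3.1(a). For the second, it suffices to prove (2.3) with $r=3/2$ and $q=\infty$. We may take $d=1$, and we may assume that $j$ and $n$ exceed a constant that depends on $\tau$.

Let $v\in A_j$. Between break points, $v\circ\tau$ agrees with a combination of scaling functions of level $j+c$, where $c$ is fixed. At each level $m\ge j+n$, only the boundedly many wavelets whose supports contain a break point can therefore have nonzero coefficients. It is enough to bound these coefficients by $C2^{3(j-m)/2}\|v\|$.

For $N\ge3$ this is immediate, since $v\circ\tau$ has Lipschitz constant $O(2^{3j/2}\|v\|)$.

For $N=2$, let $y_0$ be the image of a break point, so that $y_0\in h\mathbb Z$. Four translates of the scaling function meet the interval $|y-y_0|<h$. Choose an affine function $P$ whose coefficients match those of $v$ at the two middle translates. On this interval,

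$$v(y)=P(y)+c_0\,\phi(2^j(y-y_0))+c_1\,\phi(2^j(y-y_0)+3),\qquad|P'|\lesssim2^{3j/2}\|v\|.$$

The second term vanishes to the left of $y_0$, and the third vanishes to the right. After composition with $\tau$, each of them agrees near the break point with a function of level $j+c$. Only the Lipschitz function $P\circ\tau$ contributes to the coefficients, and the required bound follows. ∎

## 6. Converse Error Bounds for EDMD

In this section $w$ is a real analytic local diffeomorphism of $\mathbb T^d$, and

$$\varepsilon_j(f):=\|(\mathcal U-\mathcal U_j)f\|.$$

The map $w$ is a finite covering. Let $\rho$ be $|\det Dw|$ divided by the number of sheets. Then $\mathcal U$ and its $L^2$ adjoint $\mathcal U^*$ are bounded on every Besov space, and $f=\mathcal U^*(\rho\,\mathcal Uf)$. In particular $\|\mathcal Uf\|_{B^{r,q}}\approx\|f\|_{B^{r,q}}$. Orthogonality gives

$$\varepsilon_j(f)^2=E_j(\mathcal Uf)^2+\|\Pi_j\mathcal U(f-\Pi_jf)\|^2.\tag{6.1}$$

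**Theorem 6.1.** *Suppose that $w$ has no dyadic component, and let $f\in L^2$.*

(a) *For $0<r<N$ with $r\ne s$, and $1\le q\le\infty$,*

$$\|f\|+\|\{2^{jr}\varepsilon_j(f)\}\|_{\ell^q}\approx\|f\|_{B^{r,q}},$$

*where either side is finite exactly when the other is.*

(b) *We have $\varepsilon_j(f)=O(2^{-jN})$ if and only if $f\in H^N$.*

(c) *We have $\varepsilon_j(f)=o(2^{-jN})$ if and only if $f$ is constant.*

*If instead $w$ has a dyadic component, then some $f\notin H^s$ has $\varepsilon_j(f)=0$ for all large $j$.*

*Proof.* If $w_\ell$ is dyadic, take $f=v(x_\ell)$ with a nonconstant univariate $v\in A_m$. Both $f$ and $\mathcal Uf$ lie in $A_j$ for large $j$, and $f\notin H^s$ by Theorem 3.1(b) and (d). This proves the last assertion.

Now suppose that no component is dyadic. The upper bounds for $\varepsilon_j(f)$ follow from (6.1) and the Jackson inequality. For the converses, put $g:=\mathcal Uf$, so that $E_j(g)\le\varepsilon_j(f)$. When $r<s$, Theorem 3.1(a) finishes the proof.

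In all remaining cases we have $\varepsilon_j(f)=o(h^s)$ and $g\in A^{s,1}$. Hence $f\in B^{s,\infty}$. We will show that every $\sigma_i(g)$ vanishes.

*Step 1: $E_j(f)=o(h^s)$.* Put $z:=f-\Pi_jf$ and $\tilde g:=\rho g\in A^{s,1}$. Then $\|z\|=O(h^s)$ and

$$\|z\|^2=(z,f)=(\mathcal Uz,\tilde g).$$

Fix $0<\lambda<1$, split $\tilde g=g_1+g_2$ as in (2.1), and write

$$\tilde g=(\tilde g-\Pi_j\tilde g)+\Pi_jg_2+g_1-(g_1-\Pi_jg_1).$$

Pair each term with $\mathcal Uz$.

- The first term contributes $o(h^{2s})$, because $\tilde g\in A^{s,1}$.
- The second contributes at most $\varepsilon_j(f)\|g_2\|=o(h^{2s})$, by (6.1).
- The third contributes at most $\|z\|E_j(\mathcal U^*g_1)\lesssim\lambda^{N-s}h^{2s}$, because $z\perp A_j$.
- The fourth contributes $O(\lambda^{N-s}h^{2s})$, by the Jackson inequality.

Thus $\limsup_jh^{-2s}\|z\|^2\lesssim\lambda^{N-s}$, and we let $\lambda\to0$.

*Step 2: $\sigma_i(g)=0$.* The gradients of the components are bounded above and away from zero. So there is a $k_0$ such that $\nabla w_\ell(x)=2^ke_i$ can occur only with $|k|\le k_0$. By Step 1 and Theorem 4.2(a), the set $K_i(g)$ lies in the zero set of the analytic function

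$$\Theta_i:=\prod_{\ell}\prod_{|k|\le k_0}|\nabla w_\ell-2^ke_i|^2.$$

If $\Theta_i$ is not identically zero, Theorem 3.2 gives $\sigma_i(g)=0$. Otherwise one factor vanishes identically, so $w_\ell=2^kx_i+\beta$ on the whole torus, with $k\ge0$. By hypothesis $\beta$ is not dyadic. Theorem 4.2(b) then shows that $K_i(g)$ is empty, and again $\sigma_i(g)=0$.

*Step 3: conclusion.* Theorem 3.1(c) gives $\|g\|_{B^{r,q}}\lesssim\|g\|_{A^{r,q}}$, which proves (a).

In cases (b) and (c), inequality (3.3) gives $\|\Delta_jg\|=O(h^N)$ and $\|\Delta_jg\|=o(h^N)$, respectively. By (3.1), for each fixed $n$ the quantity $h^{-N}\widehat{\Delta_jg}(n)$ converges to the $n$th Fourier coefficient of $\partial_i^Ng$ in the variable $x_i$. Fatou's lemma gives

$$\|\partial_i^Ng\|\le\liminf_jh^{-N}\|\Delta_jg\|$$

for every $i$. So $g$ lies in $H^N$ in case (b) and is constant in case (c). The same then holds for $f$. ∎

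Put $\tilde A^{r,q}:=\{f\in L^2:\mathcal Uf\in A^{r,q}\}$. When $w$ is invertible, this is the approximation space of the warped wavelets $\psi_{j,k}\circ w^{-1}$ in [17, Example 9].

**Corollary 6.2.** *For $s<r<N$, we have $A^{r,q}\cap\tilde A^{r,q}=B^{r,q}$ if and only if $w$ has no dyadic component.*

*Proof.* If there is no dyadic component, combine Theorem 6.1(a) with the bound $\varepsilon_j(f)\lesssim E_j(\mathcal Uf)+E_j(f)$. Otherwise, the function $v(x_\ell)$ in the preceding proof lies in the intersection but not in $H^s$. ∎

EDMD is often applied to the functions in its own dictionary. For these we can determine the exact rate.

**Theorem 6.3.** *Suppose that no component of $w$ has the form $2^kx_i+\beta$ with $\beta$ real. Then every nonconstant $f\in A_m$ satisfies*

$$\varepsilon_j(f)=E_j(\mathcal Uf)\approx2^{-js}\qquad(j\ge m),$$

*with constants that depend on $f$ and $w$.*

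*Proof.* The equality follows from (6.1). The upper bound holds because $\mathcal Uf\in B^{s,\infty}$.

If the lower bound fails, then $\liminf_j2^{js}E_j(\mathcal Uf)=0$. Apply Theorem 4.2(a) to the local inverses of $w$, with $f$ as the function in $A^{s,1}$. It shows that $\prod_i\Theta_i(x)=0$ whenever $w(x)\in K_\ell(f)$. By hypothesis no $\Theta_i$ vanishes identically. Hence $K_\ell(f)$ lies in the zero set of the nonzero analytic function

$$y\mapsto\prod_{w(x)=y}\prod_i\Theta_i(x).$$

Theorem 3.2 gives $\sigma_\ell(f)=0$ for every $\ell$, which contradicts Theorem 3.1(b). ∎

This lower bound applies to every estimate of $\mathcal Uf$ with values in $A_j$, whatever the algorithm and the number of samples.

**Example 1 (The cat map).** Let $w(x)=(2x_1+x_2,\,x_1+x_2)$ and $N=4$, so that $s\approx1.776$. Although $w$ is linear, it preserves $A^{r,2}$ only for $r<s$. Nonconstant smooth observables have error $O(2^{-4j})$ and not $o(2^{-4j})$. Every nonconstant dictionary function has error of exact order $2^{-js}$, although it belongs to $A^{r,2}$ for all $r$. The same holds for the Perron–Frobenius operator, which is the Koopman operator of $w^{-1}$.

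**Example 2 (Dependence on coordinates).** For $\kappa\ne0$, the standard map

$$(x_1+x_2+\kappa\sin2\pi x_1,\ x_2+\kappa\sin2\pi x_1)$$

has no dyadic component. In delay coordinates the same system is $(x_2,\ 2x_2-x_1+\kappa\sin2\pi x_2)$, whose first component is dyadic. Convergence rates between $s$ and $N$ thus certify smoothness in the first coordinate system and do not in the second.

**Example 3 (The Haar system).** Both primary results need $N\ge2$. Every permutation of the dyadic intervals of a fixed level preserves all Haar approximation spaces. Also, for $0<\kappa<1/(2\pi)$, the analytic diffeomorphism $x+\kappa\sin2\pi x$ has no dyadic component but preserves $[0,1/2)$. The indicator of this interval therefore has zero Galerkin error for all $j\ge1$.

## Appendix A. The Zeros of the Daubechies Product

**Proposition A.1.** *Let $t\ne0$ be real. If $G(\xi)=\Phi(\xi/t)/\Phi(\xi)$ satisfies (4.5) on $\mathbb C$, then $t=2^k$ for an integer $k$.*

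*Proof.* The zero set $Z_L$ of $L$ is a nonempty union of at most $N-1$ progressions $\zeta+2\pi\mathbb Z$. All of them lie in one open half-plane $\mathbb H$ bounded by the real axis. The zero set of $\Phi$ is $\bigcup_{n\ge1}2^nZ_L$. On the line $\operatorname{Im}\xi=y$, the zeros and poles of $G$ therefore lie in at most $2(N-1)$ arithmetic progressions, each with step at least $c|y|$. When $|y|$ is large, this line contains a segment of length greater than $2\pi(1+|t|)$ with no zero or pole.

Let $\nu(\xi)$ be the order of $G$ at $\xi$. By (4.5),

$$\nu(\xi)+\nu(\xi+2\pi+2\pi t)=\nu(\xi+2\pi)+\nu(\xi+2\pi t).$$

Among these four arguments, the leftmost and the rightmost each occur once. So there can be no first zero or pole to the right of the segment, and none to the left. Thus $\Phi(\xi/t)$ and $\Phi(\xi)$ have the same zeros when $|\operatorname{Im}\xi|$ is large.

Put $\Lambda:=\bigcup_{n\in\mathbb Z}2^nZ_L$. This set is locally finite in $\mathbb H$, and far from the real axis it agrees with the zero set of $\Phi$. Hence $t\Lambda$ and $\Lambda$ agree far from the real axis. Both sets are invariant under multiplication by $2^{\pm1}$, so $t\Lambda=\Lambda$.

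Since $\Lambda\subset\mathbb H$, we have $t>0$. By local finiteness, the group generated by $2$ and $t$ is discrete in $(0,\infty)$. Therefore $t^n=2^m$ for some integers $m$ and $n\ge1$.

In a sufficiently thin strip about the real axis, only the sets $2^nZ_L$ with $n\le0$ contribute to $\Lambda$. In such a strip $\Lambda$ is nonempty and has period $2\pi$. Since $\Lambda=t\Lambda$, in a thinner strip it also has period $2\pi t$. Local finiteness forces $t$ to be rational. A positive rational number with $t^n=2^m$ is an integer power of two. ∎
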